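\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Positive Planar 3-Connected NAE 3-SAT:\\ A Short Proof without Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasan, Mondal and Rahman proved that a positive NAE 3-SAT instance whose SAT graph is planar and 3-connected is always satisfiable, and that a satisfying assignment can be found in linear time. Their proof relies on Petersen's theorem and on a linear-time algorithm for perfect matchings in bridgeless cubic planar graphs. We give a direct proof by an induction with two cases. The same induction, carried out on linked lists, is the linear-time algorithm. The only outside tools are the Jordan curve theorem and linear-time planar embedding. We use 3-connectivity only to ensure that every clause has three distinct variables.
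\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of \emph{positive NAE 3-SAT} consists of Boolean variables and of clauses, each containing at most three variables and no negations. An assignment \emph{satisfies} the instance if every clause contains both a true and a false variable. The \emph{SAT graph} is the bipartite graph that joins each clause to its variables. An instance is called \emph{planar} or \emph{3-connected} if its SAT graph is.

Positive NAE 3-SAT is NP-complete~\cite{Schaefer}, whereas Moret~\cite{Moret} showed that planar instances can be decided in polynomial time. The main theorem of Hasan, Mondal and Rahman~\cite[Theorem~1]{HMR} states that positive planar 3-connected instances are always satisfiable and can be solved in linear time. They construct an auxiliary cubic graph, show that it is bridgeless, take a perfect matching, and obtain the assignment from the nesting of the remaining cycles. The matching exists by Petersen's theorem~\cite{Petersen}. That it can be found in linear time is the main result of Biedl, Bose, Demaine and Lubiw~\cite{BBDL}.

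The underlying task is to 2-color a plane triangulation with no monochromatic face, and this task has been studied in its own right. Bose, Kirkpatrick and Li~\cite{BKL} solve it in linear time in their work on guarding plane graphs. The shortest treatment that we know is given by Biedl~\cite[Lemma~4]{Biedl}: delete the edges dual to a perfect matching and 2-color the bipartite graph that remains. Here again the work is done by~\cite{Petersen} and~\cite{BBDL}. Karpi\'nski and Piecuch~\cite{KP} use the same two results to avoid all monochromatic triangles. Alternatively, one can merge the classes of a proper 4-coloring in pairs. This now takes linear time~\cite{Inoue}, but rests on thousands of reducible configurations. On the satisfiability side, Pilz~\cite{Pilz} proved the related result that monotone planar 3-SAT instances with three distinct variables per clause are always satisfiable.

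\paragraph{Contributions:} We give a new proof of the theorem of~\cite{HMR}, including its time bound.
\begin{enumerate}
\item We construct the 2-coloring by an induction with two cases. It replaces Petersen's theorem, the auxiliary cubic graph, the arguments about bridges, and the conversion of a matching into an assignment.
\item We show by one charging argument that the induction runs in linear time. This replaces the algorithm of~\cite{BBDL}. Each variable is assigned once and never changed.
\item The proof applies unchanged to all positive planar instances with three distinct variables in every clause.
\end{enumerate}

What we contribute is the proof: the statements below also follow from~\cite[Lemma~4]{Biedl}, and several of our ingredients are old. Our \emph{fold} is the planar dual of a reduction in Frink's proof of Petersen's theorem~\cite{Frink}. Keeping one edge bichromatic and reducing next to it is dual to the idea in~\cite{BBDL} of reducing next to a prescribed non-matching edge. (We follow the account of these two ideas in~\cite{GW}, and have not made a line-by-line comparison with the planar algorithms of~\cite{BBDL,BKL}.) Identifying two nonadjacent neighbors of a vertex is familiar from the five color theorem, and running two searches in alternation is a standard device, e.g., see~\cite{ES}. The argument is short because every identification merges a vertex into an end of the bichromatic edge. Choosing a reduction then takes one adjacency test, and the edges of the merged vertex pay for it.

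Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:general} weakens the connectivity assumption, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

Plane graphs in this paper may have parallel edges, but they have no loops. A \emph{triangle} is a cycle on three distinct vertices. We store a plane graph by keeping the half-edges around each vertex in a circular doubly linked list. Each half-edge records its vertex and points to the other half of its edge. Such a representation of a planar graph can be computed in linear time~\cite{HT,CNAO}.

A \emph{lens} with \emph{poles} $a,b$ is a plane graph whose outer face is bounded by two parallel edges joining $a$ and $b$, and whose inner faces are all bounded by triangles. We also regard a single edge $ab$ as a \emph{trivial} lens. Any two parallel edges of a lens, together with everything they enclose, form a lens. A lens with $f$ inner faces has $3f+2$ half-edges.

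A coloring of the vertices of a lens with true and false is \emph{good} if the poles have different colors and no inner face is monochromatic. Exchanging the two colors keeps a coloring good.

\section{Positive Planar 3-Connected NAE 3-SAT}
\label{sec:main}

In this section we prove the following theorem.

\begin{theorem}[Hasan, Mondal and Rahman~\cite{HMR}]
\label{th:main}
Every positive planar 3-connected NAE 3-SAT instance with $n$ variables and $m$ clauses is satisfiable, and a satisfying assignment can be computed in $O(n+m)$ time.
\end{theorem}

We first color lenses, and then turn a SAT graph into a lens.

\begin{lemma}
\label{lem:color}
Every lens has a good coloring.
\end{lemma}

\begin{proof}
We use induction on the number $f$ of inner faces. The claim is clear for a trivial lens. Let $L$ be a nontrivial lens with poles $a,b$, let $e$ be one of its outer edges, and let $abv$ be the inner face incident to $e$. Since $v$ is not a pole, each of the sides $av$ and $bv$ lies on a second inner face. Call these faces $avy$ and $bvz$, respectively (Figure~\ref{fig:cases}). Edge names such as $vy$ and $vb$ refer to the sides of these three faces, and not to other edges parallel to them.

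The edges $vy,va,vb,vz$ are consecutive around $v$, where the list wraps around if $v$ has degree two or three. Since there are no loops, $y\ne a$ and $z\ne b$. Hence one of the following two cases applies.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1]
\begin{scope}
\coordinate (a) at (-1.3,0); \coordinate (b) at (1.3,0);
\coordinate (v) at (0,1.1);
\coordinate (y) at (-1.3,2); \coordinate (z) at (1.3,2);
\fill[gray!25] (a)--(b)--(v)--(y)--cycle;
\draw (a)--(v)--(b) (a)--(y)--(v)--(z)--(b);
\draw[very thick] (a)--node[below]{$e$}(b);
\foreach \p in {a,b,v,y,z} {\fill (\p) circle (2pt);}
\node[left] at (a) {$a$}; \node[right] at (b) {$b$};
\node[above] at (v) {$v$};
\node[above] at (y) {$y$}; \node[above] at (z) {$z$};
\node at (0,-0.8) {(a)};
\end{scope}
\begin{scope}[xshift=4.4cm]
\coordinate (a) at (-1.3,0); \coordinate (b) at (1.3,0);
\coordinate (v) at (0,0.7); \coordinate (y) at (0,2.3);
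\filldraw[fill=gray!25] (v) to[bend left=20] (y) to[bend left=20] (v);
\draw (a)--(v)--(b) (a)--(y)--(b);
\draw[very thick] (a)--node[below]{$e$}(b);
\foreach \p in {a,b,v,y} {\fill (\p) circle (2pt);}
\node[left] at (a) {$a$}; \node[right] at (b) {$b$};
\node[below] at (v) {$v$}; \node[above] at (y) {$y=z$};
\node at (0,-0.8) {(b)};
\end{scope}
\begin{scope}[xshift=8.8cm]
\coordinate (a) at (-1.3,0); \coordinate (b) at (1.3,0);
\coordinate (v) at (0,1.2);
\filldraw[fill=gray!25] (v) to[bend left=20] (b) to[bend left=20] (v);
\draw (a)--(v);
\draw (a) .. controls (-1.3,2.9) and (1.4,2.9) .. (b);
\draw[very thick] (a)--node[below]{$e$}(b);
\foreach \p in {a,b,v} {\fill (\p) circle (2pt);}
\node[left] at (a) {$a$}; \node[right] at (b) {$y=b$};
\node[above] at (v) {$v$};
\node at (0,-0.8) {(c)};
\end{scope}
\end{tikzpicture}
\caption{The faces near $e$. (a) A fold collapses the shaded quadrangle by moving $y$ onto $b$. (b)--(c) A cut detaches the shaded lens $L_2$, which may be a single edge.}
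\label{fig:cases}
\end{figure}

\smallskip
\textbf{Case 1 ($y,a,b,z$ are distinct).} If $y$ is adjacent to $b$, then the triangle $vyb$ separates $a$ from $z$, because it contains neither vertex and the edges $va,vz$ leave it on opposite sides. Thus
\begin{equation}
\label{eq:cross}
\text{$y$ is not adjacent to $b$, \quad or \quad $z$ is not adjacent to $a$.}
\end{equation}
By symmetry, assume the former. We \emph{fold $y$ onto $b$}: delete $av$ and move $y$ across the quadrangular face $abvy$ onto $b$, so that $ay$ merges with $e$ and $vy$ merges with $vb$. No loop arises. The faces $abv$ and $avy$ disappear, and all other faces survive with $y$ renamed $b$. The result is a lens with poles $a,b$ and $f-2$ inner faces.

Take a good coloring of this lens and give $y$ the color of $b$. Then $a$ differs in color from both $b$ and $y$, so neither $abv$ nor $avy$ is monochromatic. Hence the coloring of $L$ is good.

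\smallskip
\textbf{Case 2 ($y=z$, $y=b$ or $z=a$).} By symmetry, assume that $y=z$ or $y=b$. Then $vz$ or $vb$, respectively, joins $v$ to $y$. This edge and $vy$ bound a lens $L_2$ with poles $v,y$, which is trivial if the two edges coincide. The outer vertex $a$ is not in $L_2$. Therefore the faces at $v$ outside $L_2$ are exactly $abv$, $avy$ and, if $y=z$, the face $bvz$.

We \emph{cut off $L_2$} by deleting all its vertices except $y$. If $y=z$, this leaves a new triangular face $aby$. If $y=b$, it leaves a face bounded by the parallel edges $e$ and $ay$, and we delete $e$ as well. In both situations we obtain a lens $L_1$ with poles $a,b$. The lenses $L_1$ and $L_2$ share only the vertex $y$, and together they have $f-2$ inner faces.

Take good colorings of $L_1$ and $L_2$, exchanging the colors in $L_2$ if necessary so that they agree on $y$. An inner face of $L$ that is not an inner face of $L_1$ or $L_2$ contains both $a,b$ or both $v,y$. Each of these pairs has different colors, so the coloring of $L$ is good.
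\end{proof}

\begin{lemma}
\label{lem:time}
A good coloring of a lens with $f\ge1$ inner faces can be computed in $O(f)$ time.
\end{lemma}

\begin{proof}
Color the poles differently and follow the induction, entering each lens with its poles already colored. In a fold, the folded vertex takes the color of its pole. In a cut, we first process $L_1$, then give $v$ the color opposite to that of $y$, and then process $L_2$. Each fold or cut lowers the total number of inner faces by two, so there are $f/2$ steps.

Finding $v,y,z$ and recognizing the case takes constant time. So does a cut, which deletes two edges and splits the list of $y$ at known positions, giving each of $L_1,L_2$ its own part.

For a fold, traverse the lists of $y$ and $z$ in alternation until one is exhausted, say that of $y$. We now know whether $y$ is adjacent to $b$. If it is not, we fold $y$ onto $b$. Otherwise we fold $z$ onto $a$, as~\eqref{eq:cross} permits. Either way, the test takes $O(d)$ time, where $d$ is the degree of the folded vertex. The fold also takes $O(d)$ time: we delete three edges, relabel the remaining half-edges of the folded vertex, and splice them into the list of the pole.

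Charge this cost to the $d$ half-edges of the folded vertex. They were not at a pole before the fold, and each is now deleted or at a pole. No step creates a half-edge, and a half-edge at a pole remains at a pole of its lens until it is deleted. Hence each of the $3f+2$ half-edges is charged at most once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since the SAT graph $G$ is 3-connected, it is connected and every clause has three distinct variables. Embed $G$ in the sphere. For each clause vertex $c$, join its three neighbors pairwise by new edges drawn close to the edges at $c$, and then delete $c$. Keeping any parallel edges, we obtain a connected loopless graph in which every clause is a triangular face.

In every other face, insert a new vertex and join it to each corner of that face. Each resulting face consists of a new vertex and the two distinct ends of one of the $3m$ edges. Thus there are now $4m$ faces, and all are triangles. Double any edge and take the face between its two copies as the outer face. This gives, in $O(n+m)$ time, a lens in which every clause is an inner face. By Lemmas~\ref{lem:color} and~\ref{lem:time}, we find a good coloring in $O(m)$ time. Its restriction to the variables is a satisfying assignment.
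\end{proof}

\begin{remark}
The matching result used in~\cite{HMR} follows in turn from our two lemmas. The dual of a connected bridgeless cubic plane graph is loopless and has only triangular faces. After doubling an edge, we can therefore 2-color it in linear time with no monochromatic face. Every face then has exactly one monochromatic edge, so these edges are dual to a perfect matching.
\end{remark}

\section{Positive Planar NAE 3-SAT without 3-Connectivity}
\label{sec:general}

Only the first sentence of the proof of Theorem~\ref{th:main} uses 3-connectivity. We therefore have the following.

\begin{theorem}
\label{th:general}
Every positive planar NAE 3-SAT instance with three distinct variables in each clause is satisfiable, and a satisfying assignment can be computed in linear time.
\end{theorem}

\begin{proof}
Assign arbitrary values to the variables that occur in no clause. Apply the proof of Theorem~\ref{th:main} to each remaining component of the SAT graph.
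\end{proof}

The assumption on the clauses cannot be dropped: the planar instance with clauses $\{x_1,x_2\}$, $\{x_2,x_3\}$, $\{x_3,x_1\}$ is unsatisfiable.

\section{Conclusions}
\label{sec:con}

Two local operations, a fold and a cut, suffice to satisfy every positive planar 3-connected NAE 3-SAT instance in linear time. The argument does not cover instances with two-variable clauses, for which the question of a faster algorithm is raised in~\cite{HMR}. Computing the embedding is the only subroutine that we take from elsewhere, which suggests the following question.

\bigskip\noindent
\textbf{Open Problem 1.} Is there an equally simple linear-time algorithm for the instances of Theorem~\ref{th:general} that does not compute a planar embedding?

\end{document}
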